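# Optimal Reuse of Random Numbers in Metamodeling for Variance Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how far common random numbers can reduce the cost of estimating the variance function of a stochastic simulation model. Each random number stream may be run at up to $k$ design points, so $k=1$ is independent sampling and $k=\infty$ is the setting of multilevel Monte Carlo (MLMC) metamodeling. We find the minimax cost exponent over all sequential designs and all estimators, for every $k$, every input dimension $d$, and Sobolev classes of isotropic, anisotropic, or mixed smoothness. Only the path smoothness orders $b$ with $\prod_i(\lceil b_i\rceil+1)\le k$ enter the answer. For the main classes we also find the exact order, including logarithms. Under isotropic smoothness, each additional use of a stream removes two dimensions from the exponent until the path smoothness is exhausted. For Lipschitz models, two uses per stream match the known MLMC bound and improve it when $d=2$. Under mixed smoothness above $1/2$, the cost $O(\epsilon^{-2})$ is attainable in every dimension, but only if $k$ grows exponentially with $d$. The results also hold for mean functions.

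## 1. Introduction

Robust design and variance-based sensitivity analysis require the output variance of a simulation model as a function of its inputs. A metamodel for this function is built from a designed experiment, in which the analyst chooses both the input and the random number stream of every run. Running one stream at several inputs is known as using common random numbers (CRN). In this work, we determine what CRN are worth for this task.

The literature gives mixed answers. Chen et al. (2012) found that CRN degrade prediction in stochastic kriging [2]. In contrast, MLMC metamodeling obtains large savings from CRN. It was introduced for mean functions by Rosenbaum and Staum (2017) [14] and developed for variance functions by Zhang and Chen (2025) [18]. For Lipschitz sample paths on a cube, the latter work reduces the cost of a mean integrated squared error (MISE) of $\epsilon^2$ from order $\epsilon^{-2-d}$ to order $\epsilon^{-2}$, $\epsilon^{-2}\log^2(1/\epsilon)$, or $\epsilon^{-d}$, according as $d=1$, $d=2$, or $d\ge3$. Its finest streams are each run at about $\epsilon^{-d}$ points. It proves no lower bounds, and it suggests sparse grids and multi-index Monte Carlo [7] as possible remedies for the curse of dimensionality. This leaves open how much reuse is needed, whether another design could do better, and what sparse grids can achieve.

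Lower bounds are known at the two extremes. Independent sampling leads to nonparametric regression, as in Stone (1982) [16]. Unlimited reuse leads to parametric integration, whose complexity was studied by Heinrich and Sindambiwe (1999) [10], Daun and Heinrich (2014) [4], and Heinrich (2023) [9]. Between the extremes, the closest work is that of Cai and Yuan (2011) [1]. They observe each random curve at finitely many points, with measurement error, under a common or an independent random design. In stochastic convex optimization, the advantage of two evaluations per sample is well understood [5]. We know of no result that optimizes a metamodeling experiment over all designs with a given amount of reuse.

We make three contributions. First, we construct an estimator that runs each stream on one small stencil, and we bound its cost by an explicit sum. Second, we prove that no sequential procedure with the same reuse improves on this sum by more than logarithmic factors, or by more than a constant in the main cases. Third, we identify geometrically when the cost exponent equals two. In the interior of that regime we obtain an unbiased, asymptotically normal estimator of the whole function.

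The upper bound combines familiar ideas: finite differences under CRN [6, 12], recovery of a function from noisy derivatives [3, 8], and mixed differences on several levels [7]. The main work is the lower bound. It must exclude every arrangement of $k$ points, including oblique, nearly coincident, and multiscale ones. It starts from the algebraic fact that the monomials $x^a$ with $\prod_i(a_i+1)\le k$ interpolate arbitrary data at any $k$ points; see Sauer (2018) [15]. We turn this fact into an inequality that is uniform over configurations and scales. The isotropic case of that inequality is related to Kergin interpolation [11] and Turán's inequalities for exponential sums [17]. The general case appears to be new.

Section 2 describes the model and the estimator. Section 3 states the complexity theorem, and Section 4 develops the inequality behind its lower bound. Section 5 treats asymptotic normality, Section 6 gives examples, and Section 7 concludes.

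## 2. Stencil Metamodeling for Variance Function Estimation

Subsection 2.1 fixes the setting and notation. Subsection 2.2 constructs the estimator.

### 2.1. The Basic Setup

Let $\mathcal Y(\theta,\omega)$ be a jointly measurable real output, where $\omega$ is a random number stream. The input space is the torus $\Theta=(\mathbb R/\mathbb Z)^d$; Subsection 6.1 transfers the estimator to Lipschitz models on a cube. For independent streams $\omega,\omega'$, define

$$X(\theta)=\tfrac12\big(\mathcal Y(\theta,\omega)-\mathcal Y(\theta,\omega')\big)^2 .$$

The variance function is then $V(\theta)=\mathbb E X(\theta)$.

A *procedure* has access to independent, identically distributed streams. At each step it chooses a stream and an input, as measurable functions of all previous outputs and an independent seed, and observes the output at unit cost. It may return to earlier streams. Eventually it stops and reports $\widehat V\in L^2(\Theta)$, with $\operatorname{MISE}=\mathbb E\|\widehat V-V\|_2^2$. The procedure has *reuse* $k\in\{1,2,\dots,\infty\}$ if it never runs a stream at more than $k$ inputs.

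Write $f_\xi$, $\xi\in\mathbb Z^d$, for the Fourier coefficients of a function or measure $f$. Put $\langle t\rangle=\max(1,|t|)$ and $\lambda(\xi)=(\log_2\langle\xi_i\rangle)_{i\le d}$. For a nonempty compact set $A\subset[0,\infty)^d$, define

$$h_A(m)=\max_{b\in A}b\cdot m,\qquad w_A(\xi)=2^{h_A(\lambda(\xi))}=\max_{b\in A}\prod_i\langle\xi_i\rangle^{b_i},\qquad \|f\|_A^2=\sum_\xi w_A(\xi)^2|f_\xi|^2 .$$

A *smoothness polytope* is a nonempty compact convex polytope $P\subset[0,\infty)^d$ that contains $[0,b]$ whenever it contains $b$. The simplex $\{b\ge0:|b|_1\le r\}$ gives isotropic smoothness $r$, and the cube $[0,r]^d$ gives mixed smoothness $r$. Inequalities, minima, and rounding of vectors are taken coordinatewise, and $\mathbf e_i$ is the $i$th unit vector.

The central objects are

$$H_k=\Big\{a\in\mathbb N_0^d:\prod_i(a_i+1)\le k\Big\},\qquad P_k=\{b\in P:\lceil b\rceil\in H_k\}.$$

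Throughout, $P\subseteq Q$ are smoothness polytopes and $Q$ has nonempty interior. They describe the smoothness of $X$ and of $V$, respectively. For $0<\delta\le1$, let

$$\Xi(\delta)=\{\xi:w_Q(\xi)\le1/\delta\},\qquad S_k(\delta)=\sum_{\xi\in\Xi(\delta)}w_{P_k}(\xi)^{-2}.\tag{2.1}$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,k,P,Q$. Since $Q$ contains a small cube, $|\lambda(\xi)|_\infty\le C\log(1/\delta)$ on $\Xi(\delta)$.

### 2.2. Variance Function Estimation via Stencils

The set $P_k$ is a finite union of the polytopes $P\cap[0,a]$, $a\in H_k$. Hence there is a finite set $B\subset P_k$, closed under setting coordinates to zero, with $w_B=w_{P_k}$.

Fix $0<\epsilon<1$ and let $\Xi=\Xi(\epsilon/2)$. Assign to each $\xi\in\Xi$ a *design level* $\ell=(b,t)$ as follows.

- Choose $b\in B$ attaining the maximum in $w_B(\xi)$, with $b_i=0$ whenever $\xi_i=0$.
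- If $b_i$ is not an integer, let $t_i$ be the power of two with $1/4<|\xi_i|t_i\le1/2$.
- If $b_i$ is an integer, use the common step $t_i=(2\max_{\eta\in\Xi}\max_j\langle\eta_j\rangle)^{-1}$.

Let $\Xi_\ell$ be the set of frequencies assigned to level $\ell$, and let $s_\ell=\sum_{\xi\in\Xi_\ell}w_{P_k}(\xi)^{-2}$. With $\Delta_{i,t}f=f(\cdot+t\mathbf e_i)-f$, define a difference operator and its Fourier multiplier by

$$D_\ell=\prod_i t_i^{-b_i}\Delta_{i,t_i}^{\lceil b_i\rceil},\qquad \sigma_\ell(\xi)=\prod_i t_i^{-b_i}\big(e^{2\pi\mathrm i\xi_it_i}-1\big)^{\lceil b_i\rceil}.$$

One replication on level $\ell$ draws a uniform point $U\in\Theta$ and two fresh streams, and returns

$$W_\ell(\theta)=D_\ell X(U)\ \operatorname{Re}\sum_{\xi\in\Xi_\ell}\frac{e^{2\pi\mathrm i\xi\cdot(\theta-U)}}{\sigma_\ell(\xi)} .$$

It runs each of the two streams at no more than $\prod_i(\lceil b_i\rceil+1)\le k$ points. Given $M_\ell$ independent replications on each level, the estimator is

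$$\widehat V=\sum_\ell\frac1{M_\ell}\sum_{n=1}^{M_\ell}W_{\ell,n}.\tag{2.2}$$

## 3. Theoretical Framework

This section bounds the bias and variance of (2.2) and then states the complexity theorem. The model class is defined by two assumptions.

**Assumption 3.1.** $\mathbb E\|X\|_P^2\le1$.

**Assumption 3.2.** $\|V\|_Q\le1$.

The bounds equal to one only fix the scale of the output. When $Q=P$, the second assumption follows from the first. A larger $Q$ covers variance functions that are smoother than the sample paths.

If $P$ has integer vertices, Leibniz's rule gives Assumption 3.1, up to scale, whenever $\partial^a\mathcal Y\in L^4(\Theta\times\Omega)$ for all integer $a\in P$. Discontinuous paths are also allowed. For example, indicators of random sets with finite expected perimeter have every isotropic smoothness $r<1/2$.

Define

$$\gamma_k=2+\max\big\{|m|_1-2h_{P_k}(m):\ m\in[0,\infty)^d,\ h_Q(m)\le1\big\}.\tag{3.1}$$

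The next two lemmas are proved in Appendix A.

**Lemma 3.3.** For $0<\delta\le1$, we have $S_k(\delta/2)\le CS_k(\delta)$ and

$$\delta^{2-\gamma_k}\le S_k(\delta)\le C\delta^{2-\gamma_k}\log^d(2/\delta).$$

**Lemma 3.4.** We have $|\sigma_\ell(\xi)|\ge w_{P_k}(\xi)$ for $\xi\in\Xi_\ell$. Moreover, there is a constant $\bar v$, independent of $\epsilon$, such that $\sum_\ell|\sigma_\ell(\eta)|^2\le\bar v\,w_P(\eta)^2$ for all $\eta\in\mathbb Z^d$.

### 3.1. Bias

**Proposition 3.5.** Under Assumptions 3.1 and 3.2, $\|\mathbb E\widehat V-V\|_2^2\le\epsilon^2/4$.

*Proof.* Since $\mathbb E[D_\ell X(U)e^{-2\pi\mathrm i\xi\cdot U}]=\sigma_\ell(\xi)V_\xi$, the function $\mathbb E\widehat V$ is the Fourier projection of $V$ onto the symmetric set $\Xi$. Outside $\Xi$ we have $w_Q>2/\epsilon$, so Assumption 3.2 gives the bound. ∎

### 3.2. Variance

**Proposition 3.6.** Under Assumption 3.1, the allocation $M_\ell=\lceil2\bar v\epsilon^{-2}s_\ell\rceil$ gives $\mathbb E\|\widehat V-\mathbb E\widehat V\|_2^2\le\epsilon^2/2$.

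*Proof.* Let $v_\ell=\mathbb E\|D_\ell X\|_2^2$. Parseval's identity and Lemma 3.4 give

$$\mathbb E\|W_\ell\|_2^2\le s_\ell v_\ell,\qquad \sum_\ell v_\ell\le\bar v\,\mathbb E\|X\|_P^2\le\bar v.\tag{3.2}$$

By independence, the integrated variance is at most $\sum_\ell s_\ell v_\ell/M_\ell\le\epsilon^2/2$. ∎

### 3.3. Computational Complexity

Let $T_k(\epsilon)$ be the infimum of all $T$ for which some procedure with reuse $k$ has expected cost at most $T$ and MISE at most $\epsilon^2$, for every model satisfying Assumptions 3.1 and 3.2. Our bounds match exactly under any one of the following conditions.

- **Condition 1.** $w_{P_k}=w_P$. This always holds when $k=\infty$.
- **Condition 2.** $k<\infty$ and $(k-1)\mathbf e_i\in P$ for all $i$. This always holds when $k=1$.
- **Condition 3.** $P\subseteq[0,1]^d$.

Set $J=1$ if one of these conditions holds, and $J=\log^d(1/\epsilon)$ otherwise.

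**Theorem 3.7.** For all sufficiently small $\epsilon$,

$$\frac cJ\,\epsilon^{-2}S_k(\epsilon)\ \le\ T_k(\epsilon)\ \le\ C\,\epsilon^{-2}S_k(\epsilon).$$

The nonsequential estimator (2.2) attains the upper bound. The same statement holds for mean function estimation, with $X=\mathcal Y$ and $V=\mathbb E\mathcal Y$.

The upper bound is proved in Appendix A.3 and the lower bound in Appendix B.5.

**Corollary 3.8.** We have $T_k(\epsilon)=\epsilon^{-\gamma_k+o(1)}$. Moreover, $\gamma_k=2$ if and only if $(\tfrac12,\dots,\tfrac12)$ belongs to the convex hull of $P_k$.

*Proof.* The first claim follows from Theorem 3.7 and Lemma 3.3. By (3.1), $\gamma_k=2$ exactly when $\frac12\sum_im_i\le h_{P_k}(m)$ for all $m\ge0$. Since $h_{P_k}(m)=h_{P_k}(m_+)$, this is equivalent to the same inequality for all $m\in\mathbb R^d$. That inequality characterizes membership in the convex hull. ∎

## 4. Optimality among Sequential Procedures

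This section shows that, on any $k$ points, an oscillation normalized by the smoothness $P_k$ is dominated by noise with the full smoothness $P$. The lemmas are proved in Appendix B.

### 4.1. Signed Measures on $k$ Points

Fix an integer $N\ge2+\max_{b\in P}|b|_\infty$, with $N\ge k$ when $k$ is finite. In this subsection, $k<\infty$ and $\mu$ is a real signed measure on at most $k$ points of $\mathbb R^d$. Write $\mu(f)=\int f\,d\mu$. For $m\in[0,\infty)^d$, define

$$\|\mu\|_m=\sup\big\{|\mu(f)|:\ f\in C^\infty(\mathbb R^d),\ \|\partial^jf\|_\infty\le2^{j\cdot m}\text{ for all }j\in\{0,\dots,N\}^d\big\}.$$

This is the size of $\mu$ at resolution $2^{-m_i}$ in coordinate $i$. It is nondecreasing in $m$. No constant below depends on the points or weights of $\mu$.

**Lemma 4.1.** If $\mu$ is supported in $[-k,k]^d$, then $\|\mu\|_0\le C\max_{a\in H_k}|\mu(x^a)|$.

A design can place its points at several scales, so this local bound is not enough. Call $\tau$ a *critical value* of coordinate $i$ if $|x_i-x_i'|=2^{-\tau}$ for two support points $x,x'$. Call $m'\in[0,m]$ *admissible for $m$* if, for every $i$, the open interval $(m_i',m_i)$ contains no critical value of coordinate $i$.

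**Lemma 4.2.** For each $m\ge0$ there is $a\in H_k$ such that every $m'$ admissible for $m$ satisfies

$$\|\mu\|_m\le C\,2^{a\cdot(m-m')}\|\mu\|_{m'}.$$

The exponent $a$ may change whenever a critical value is crossed. The next lemma uses convexity to control these changes.

**Lemma 4.3.** Let $q:[0,\infty)^d\to\mathbb R$ be convex, and let $h\ge q$ be a function that may take the value $+\infty$. Suppose that for all $m\ge0$ and $a\in H_k$ there is $m'\in[0,m]$ with

$$h(m')+a\cdot(m-m')\le q(m).\tag{4.1}$$

Then for every $\lambda\ge0$ there is $m\in[0,\lambda]$ with $h(m)<\infty$ and

$$2^{-q(\lambda)}\|\mu\|_\lambda\le C\,2^{-h(m)}\|\mu\|_m .$$

### 4.2. Domination by Smooth Noise

Given at most $k$ points of the torus, cut each coordinate circle at the midpoint of its largest gap. This represents the points in a unit cube of $\mathbb R^d$, at distance at least $1/(2k)$ from its boundary. We use these representatives to define $\|\mu\|_m$ for measures on $\Theta$. Let

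$$\pi_m(\eta)=\prod_i2^{-m_i}\big(1+2^{-m_i}|\eta_i|\big)^{-2N},\qquad\eta\in\mathbb Z^d .$$

**Lemma 4.4.** For $m\ge0$, we have $\sum_\eta\pi_m(\eta)w_P(\eta)^2\le C4^{h_P(m)}$. If $k<\infty$ and $\mu$ is supported on at most $k$ points of $\Theta$, then $\|\mu\|_m^2\le C\sum_\eta\pi_m(\eta)|\mu_\eta|^2$.

**Proposition 4.5.** For every $\xi\in\Xi(\epsilon)$, with $\epsilon\le1/2$, there is an even, strictly positive sequence $\nu^\xi$ on $\mathbb Z^d$, with summable square roots, such that

$$\sum_\eta\nu^\xi(\eta)w_P(\eta)^2\le CJ\qquad\text{and}\qquad\frac{|\mu_\xi|^2}{w_{P_k}(\xi)^2}\le\sum_\eta\nu^\xi(\eta)|\mu_\eta|^2\tag{4.2}$$

for every finitely supported real signed measure $\mu$ on at most $k$ points of $\Theta$.

*Proof.* Under Condition 1, take $\nu^\xi=\pi_0+w_P(\xi)^{-2}\mathbf 1_{\{\xi,-\xi\}}$. Otherwise $k<\infty$. Put $\lambda=\lambda(\xi)$. We find a set $\mathcal M$ of at most $CJ$ vectors, independent of $\mu$, such that

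$$2^{-h_{P_k}(\lambda)}\|\mu\|_\lambda\le C\max_{m\in\mathcal M}2^{-h_P(m)}\|\mu\|_m.\tag{4.3}$$

*General case.* For $a\in H_k$ and $b\in P$, we have $\min(a,b)\in P_k$. The minimax theorem therefore gives

$$\min_{0\le m'\le m}\ \max_{b\in P}\{b\cdot m'+a\cdot(m-m')\}=\max_{b\in P}\ \min(a,b)\cdot m\le h_{P_k}(m).$$

Thus Lemma 4.3 applies with $q=h_{P_k}$ and $h=h_P$. Rounding $m$ down changes $\|\mu\|_m$ by a bounded factor and does not increase $h_P(m)$. Hence (4.3) holds with $\mathcal M=\mathbb Z^d\cap[0,\lambda]$, which has at most $C\log^d(1/\epsilon)$ elements.

*Under Condition 2.* Take $q(m)=(k-1)|m|_\infty$, which is at most $h_{P_k}(m)$. Take $h(0)=0$ and $h=+\infty$ elsewhere. Since $|a|_1\le k-1$ on $H_k$, the choice $m'=0$ satisfies (4.1). Hence (4.3) holds with $\mathcal M=\{0\}$.

*Under Condition 3.* Take $q=0$. Let $h=0$ on vectors with at most $\log_2k$ nonzero coordinates, and $h=+\infty$ elsewhere. Setting to zero the coordinates of $m$ outside the support of $a$ gives an $m'$ satisfying (4.1). By Lemma 4.3 and monotonicity, $\|\mu\|_\lambda\le C\|\mu\|_{\lambda^u}$ for some coordinate set $u$ with $2^{|u|}\le k$, where $\lambda^u$ equals $\lambda$ on $u$ and zero elsewhere. Every $b\in P$ supported on $u$ lies in $P_k$, so $h_P(\lambda^u)\le h_{P_k}(\lambda)$. Take $\mathcal M=\{\lambda^u:2^{|u|}\le k\}$.

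Testing against sine and cosine shows that $|\mu_\xi|\le C\|\mu\|_\lambda$. By (4.3) and Lemma 4.4, the sequence $\nu^\xi=C\sum_{m\in\mathcal M}4^{-h_P(m)}\pi_m$ has all the required properties when $C$ is large enough. ∎

## 5. Asymptotic Normality

The central limit theorem in [18] is centered at the mean of a biased estimator. In the interior of the regime $\gamma_k=2$, randomizing the level as in Rhee and Glynn (2015) [13] removes the bias. The cost of each replication remains bounded.

**Proposition 5.1.** Let $k<\infty$, and suppose that $(\frac12,\dots,\frac12)$ is an interior point of the convex hull of $P_k$. Under Assumption 3.1, two streams, each run at no more than $k$ points, yield a random function $W$ with $\mathbb EW=V$ and $\mathbb E\|W\|_2^2\le C$. If $\overline W_n$ averages $n$ independent copies, then $\sqrt n(\overline W_n-V)$ converges in distribution in $L^2(\Theta)$ to a centered Gaussian element with the covariance of $W$.

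*Proof.* For some $\zeta>0$, we have $w_{P_k}(\xi)\ge\prod_i\langle\xi_i\rangle^{1/2+\zeta}$. Choose $\rho<1$ so close to one that $S=\sum_\xi w_{P_k}(\xi)^{-2\rho}$ is finite and no nonzero coordinate of a vector in $\rho B$ is an integer.

Repeat the construction of Subsection 2.2 on all of $\mathbb Z^d$, with $\rho B$ and $w_{P_k}^\rho$ in place of $B$ and $w_{P_k}$. No common step is needed, because coordinates with $b_i=0$ are not differenced. The proofs of Lemma 3.4 and (3.2) are unchanged, and the series defining $W_\ell$ converges in $L^2$.

Draw $\ell$ with probability $s_\ell/S$ and put $W=SW_\ell/s_\ell$. Then $\mathbb E\|W\|_2^2\le S\sum_\ell v_\ell\le C$. Comparing Fourier coefficients gives $\mathbb EW=V$. The central limit theorem in Hilbert space completes the proof. ∎

## 6. Examples

### 6.1. Isotropic Smoothness

Let $P$ and $Q$ be the simplices of orders $r$ and $\alpha$, where $0<r\le\alpha$, and put $s=\min(r,k-1)$. Then $w_{P_k}(\xi)=\langle|\xi|_\infty\rangle^s$, and Condition 1 or 2 holds. Theorem 3.7 gives

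$$T_k(\epsilon)\asymp\begin{cases}\epsilon^{-2}, & d<2s,\\ \epsilon^{-2}\log(1/\epsilon), & d=2s,\\ \epsilon^{-2-(d-2s)/\alpha}, & d>2s.\end{cases}$$

Each additional use of a stream removes two dimensions while $k-1\le r$. The cost is $O(\epsilon^{-2})$ exactly when both $r$ and $k-1$ exceed $d/2$.

Zhang and Chen [18] assume a finite fourth moment at one input and a pathwise Lipschitz constant $\kappa$ with $\mathbb E\kappa^4<\infty$. For such a model on $[0,1]^d$, even reflection and rescaling give a Lipschitz model on the torus. Averaging an estimate over the $2^d$ reflections transfers it back without increasing the MISE. Since

$$|\nabla X|\le|\mathcal Y(\cdot,\omega)-\mathcal Y(\cdot,\omega')|\,(\kappa(\omega)+\kappa(\omega')),$$

our assumptions hold, up to scale, with $r=\alpha=1$. The resulting costs are as follows.

| Design | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Optimal with $k=1$ | $\epsilon^{-3}$ | $\epsilon^{-4}$ | $\epsilon^{-2-d}$ |
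| MLMC bound of [18], reuse of order $\epsilon^{-d}$ | $\epsilon^{-2}$ | $\epsilon^{-2}\log^2(1/\epsilon)$ | $\epsilon^{-d}$ |
| Optimal with any $2\le k\le\infty$ | $\epsilon^{-2}$ | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-d}$ |

The upper bounds hold under the assumptions of [18]. Optimality refers to the larger mean-square class of Section 3.

### 6.2. Mixed Smoothness

Let $P=[0,r]^d$ and $Q=[0,\alpha]^d$, the classes for which sparse grids are designed. Put $s=\max_{a\in H_k}\sum_i\min(a_i,r)$. By symmetry and convexity, $h_{P_k}(m)\ge s|m|_1/d$, with equality on the diagonal. Since $h_Q(m)=\alpha|m|_1$,

$$\gamma_k=2+\frac{(1-2s/d)_+}{\alpha}.$$

When $r>1/2$, the sum $S_\infty(\epsilon)$ is bounded, so the cost $O(\epsilon^{-2})$ is attainable in every dimension. However, with $R=\lceil r\rceil$, concavity of the logarithm gives $s\le R\log k/\log(R+1)$. Hence no procedure attains exponent two unless

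$$k\ge(R+1)^{d/(2R)}.$$

For $r=\alpha=1$, Condition 3 gives the exact order. Here $s=\min(d,\lfloor\log_2k\rfloor)$, and

$$T_k(\epsilon)\asymp\begin{cases}\epsilon^{-3}\log^{d-1}(1/\epsilon), & s=0,\\ \epsilon^{-3+2s/d}, & 0<s<d/2,\\ \epsilon^{-2}\log(1/\epsilon), & s=d/2,\\ \epsilon^{-2}, & s>d/2.\end{cases}$$

To see this, group (2.1) into dyadic blocks. This gives a sum of $2^{|m|_1-2h_{P_k}(m)}$ over integer $m\ge0$ with $|m|_1\le\log_2(1/\epsilon)$, where $h_{P_k}(m)$ is the sum of the $s$ largest coordinates. For $0<s<d$,

$$h_{P_k}(m)\ge\frac sd|m|_1+\frac1d\big(\max_im_i-\min_im_i\big),$$

so the terms with $|m|_1=n$ add up to order $2^{n(1-2s/d)}$. The cases $s=0$ and $s=d$ are immediate. Thus the order improves only when $k$ reaches a power of two. For instance, seven uses of a stream are worth no more than four.

## 7. Conclusion

We determined the optimal cost exponent of metamodeling with a given amount of random number reuse. Axis-parallel stencils attain it, and sequential designs and nonlinear estimators cannot improve it. Mixed smoothness removes the dimension from the rate, as the suggestion in [18] anticipates, but requires exponential reuse.

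We have not determined the logarithmic factor when none of Conditions 1 to 3 holds. The constants may grow quickly with $d$. The model also assumes that rerunning a stream introduces no independent error, and we have not tested the estimator numerically.

## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 3.3

Choose a finite set $B'\subset Q$, closed under setting coordinates to zero, with $w_{B'}=w_Q$. Choose a positive integer $j$ such that $j|b|_1\ge1$ for all nonzero $b\in B'$. Let $\xi'$ be $\xi/2^j$ rounded toward zero.

Take $b\in B'$ attaining $w_Q(\xi')$ and vanishing wherever $\xi'$ does. Then $w_Q(\xi)\ge2^{j|b|_1}w_Q(\xi')$, so $w_Q(\xi')\le\max(1,w_Q(\xi)/2)$. Thus $\xi\mapsto\xi'$ maps $\Xi(\delta/2)$ into $\Xi(\delta)$. It has bounded multiplicity and does not increase $w_{P_k}$. This proves the first claim.

Let $L=\log_2(1/\delta)$, and let $m^*$ attain the maximum in (3.1). There are at least $2^{L|m^*|_1}$ frequencies with $|\xi_i|\le2^{Lm_i^*}$ for all $i$. Each belongs to $\Xi(\delta)$ and has $w_{P_k}(\xi)\le2^{Lh_{P_k}(m^*)}$. This gives the lower bound.

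For the upper bound, group the frequencies by $m=\lfloor\lambda(\xi)\rfloor$. There are at most $C(1+L)^d$ groups. Each has $h_Q(m)\le L$ and contributes at most $C2^{|m|_1-2h_{P_k}(m)}\le C2^{L(\gamma_k-2)}$. ∎

### A.2. Proof of Lemma 3.4

For $|x|\le1/2$, we have $|e^{2\pi\mathrm ix}-1|\ge4|x|$. Let $\xi\in\Xi_\ell$. The $i$th factor of $|\sigma_\ell(\xi)|$ equals one if $b_i=0$. It is at least $(4|\xi_i|)^{b_i}$ if $b_i$ is a positive integer. Otherwise it is at least $t_i^{-b_i}\ge|\xi_i|^{b_i}$. Multiplying gives the first claim.

For the second claim, fix $b\in B$ and sum over the steps, one coordinate at a time. An integer coordinate has only one possible step and contributes at most $(2\pi\langle\eta_i\rangle)^{2b_i}$. A noninteger coordinate contributes at most

$$\sum_{t\in2^{\mathbb Z}}t^{-2b_i}\min(2,2\pi|\eta_i|t)^{2\lceil b_i\rceil}\le C|\eta_i|^{2b_i},$$

because $0<b_i<\lceil b_i\rceil$. The product is at most $Cw_P(\eta)^2$, and $B$ is finite. ∎

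### A.3. Proof of the Upper Bound in Theorem 3.7

Propositions 3.5 and 3.6 give $\operatorname{MISE}\le\epsilon^2$. Since $B$ is finite, each replication costs at most $C$ runs, even when $k=\infty$. There are at most $C\log^d(2/\epsilon)$ levels. The total cost is therefore at most

$$C\epsilon^{-2}S_k(\epsilon/2)+C\log^d(2/\epsilon)\le C\epsilon^{-2}S_k(\epsilon),$$

by Lemma 3.3 and $S_k\ge1$. For the mean function, use $X=\mathcal Y$ and one stream per replication. ∎

## Appendix B. Proofs in Section 4 and the Lower Bound

### B.1. Proof of Lemma 4.1

Let $f$ be a test function for $\|\mu\|_0$. Interpolate it on the tensor grid formed by the distinct coordinate values of the support. The coefficients in Newton's formula are divided differences, which are bounded by the mixed derivatives of $f$. Since the nodes lie in $[-k,k]$, the interpolant has bounded monomial coefficients. Hence

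$$\|\mu\|_0\le C\max_{a\in\{0,\dots,k-1\}^d}|\mu(x^a)|.$$

Assume $\mu\ne0$. Fix $R>\max\{(k+1)^k,k^d\}$ and define the weight

$$\Lambda(a)=R^{\sum_i(a_i-2k)^2},\qquad a\in\{0,\dots,2k\}^d.$$

Let $a$ maximize $\Lambda(a)|\mu(x^a)|$. The maximum is positive, and all ratios of weights are bounded. It therefore suffices to show that $a\in H_k$.

First suppose that $a_i\ge k$ for some $i$. Some monic polynomial of degree $k$ in $x_i$ vanishes on the support and has coefficients whose absolute values sum to at most $(k+1)^k$. Lowering a coordinate multiplies $\Lambda$ by at least $R$. Thus

$$|\mu(x^a)|\le(k+1)^k\max_{1\le j\le k}|\mu(x^{a-j\mathbf e_i})|\le(k+1)^kR^{-1}|\mu(x^a)|,$$

a contradiction. Hence $a_i<k$ for all $i$.

Now suppose that $\prod_i(a_i+1)>k$. By counting dimensions, some nonzero polynomial $\sum_{0\le b\le a}\beta_bx^b$ vanishes on the support. With $z_i=2(a_i-2k)$, we have

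$$\Lambda(a+v)=\Lambda(a)R^{z\cdot v+|v|_2^2}.$$

Choose $b^*$ to maximize $|\beta_b|R^{-z\cdot b}$. Multiply the polynomial by $x^{a-b^*}$ and integrate against $\mu$. All the exponents $a+b-b^*$ lie in $\{0,\dots,2k\}^d$, so

$$|\mu(x^a)|\le\sum_{b\ne b^*}\Big|\frac{\beta_b}{\beta_{b^*}}\Big|R^{-z\cdot(b-b^*)-1}|\mu(x^a)|\le k^dR^{-1}|\mu(x^a)|.$$

This is again a contradiction. ∎

### B.2. Proof of Lemma 4.2

Write $2^mx=(2^{m_i}x_i)_i$. Link two support points $x,x'$ if $|2^m(x-x')|_\infty\le1$. There are at most $k$ connected components, so the restriction $\mu'$ of $\mu$ to some component $A$ satisfies $\|\mu'\|_m\ge\|\mu\|_m/k$.

Fix $x^0\in A$. The map $x\mapsto2^m(x-x^0)$ sends $A$ into $[-k,k]^d$. Lemma 4.1 gives $a\in H_k$ with

$$\|\mu\|_m\le C2^{a\cdot m}\big|\mu'\big((x-x^0)^a\big)\big|.\tag{B.1}$$

Let $m'$ be admissible for $m$. If $y\in A$ and $x$ is a support point outside $A$, then $|x_i-y_i|>2^{-m_i}$ for some $i$. Admissibility implies $|x_i-y_i|\ge2^{-m_i'}$.

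Fix a smooth function $\psi$, supported in $(-1,1)^d$, with $\psi(0)=1$. Define

$$f(x)=\big(2^{m'}(x-x^0)\big)^a\Big[1-\prod_{y\in A}\Big(1-\psi\big(2^{m'}(x-y)\big)\Big)\Big].$$

The bracket equals one on $A$ and zero at the other support points. On its support, $|2^{m'}(x-x^0)|_\infty\le k$. Hence $\|\partial^jf\|_\infty\le C2^{j\cdot m'}$ for $j\in\{0,\dots,N\}^d$, and

$$2^{a\cdot m'}\big|\mu'\big((x-x^0)^a\big)\big|=|\mu(f)|\le C\|\mu\|_{m'}.$$

Combine this with (B.1). ∎

### B.3. Proof of Lemma 4.3

Start at $m=\lambda$. Choose $a$ by Lemma 4.2 and then $m'$ by (4.1). If $m'$ is admissible for $m$, then

$$2^{-q(m)}\|\mu\|_m\le C2^{-h(m')}\|\mu\|_{m'},$$

and we stop at $m'$.

Otherwise, let $m''$ be the last admissible point on the segment from $m$ to $m'$. We have $q(m')\le h(m')\le q(m)-a\cdot(m-m')$. Convexity then gives $q(m'')\le q(m)-a\cdot(m-m'')$. By Lemma 4.2,

$$2^{-q(m)}\|\mu\|_m\le C2^{-q(m'')}\|\mu\|_{m''}.$$

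Replace $m$ by $m''$ and repeat. At each replacement, some coordinate reaches a critical value that was strictly below it. Coordinates never increase, and there are at most $dk^2$ critical values in total. The iteration therefore stops after at most $dk^2+1$ steps. Multiplying the inequalities proves the lemma. ∎

### B.4. Proof of Lemma 4.4

Since $\langle\eta_i\rangle\le2^{m_i}(1+2^{-m_i}|\eta_i|)$, the choice of $N$ gives

$$\sum_\eta\pi_m(\eta)w_P(\eta)^2\le4^{h_P(m)}\prod_i\sum_{n\in\mathbb Z}2^{-m_i}(1+2^{-m_i}|n|)^{-4}\le C4^{h_P(m)}.$$

Let $f$ be a test function for $\|\mu\|_m$. With the product taken over the support points $y$, put

$$F(x)=f(x)\Big[1-\prod_y\Big(1-\psi\big(2k\,2^m(x-y)\big)\Big)\Big].$$

Then $\mu(F)=\mu(f)$. The support of $F$ lies inside the chosen unit cube and has volume at most $C2^{-|m|_1}$. Also, $\|\partial^jF\|_\infty\le C2^{j\cdot m}$ for $j\in\{0,\dots,N\}^d$. Regarding $F$ as periodic, Parseval's identity gives

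$$\sum_\eta\frac{|F_\eta|^2}{\pi_m(\eta)}\le C2^{|m|_1}\sum_{j\in\{0,N\}^d}4^{-j\cdot m}\|\partial^jF\|_2^2\le C.$$

Apply the Cauchy–Schwarz inequality to $\mu(F)=\sum_\eta F_\eta\overline{\mu_\eta}$. ∎

### B.5. Proof of the Lower Bound in Theorem 3.7

**Step 1: a prior on models.** The functions $\varphi_\xi(\theta)=\cos(2\pi\xi\cdot\theta)+\sin(2\pi\xi\cdot\theta)$ form a real orthonormal basis. Let $\nu\ge0$ be an even sequence with summable square roots, and let $\zeta_\xi$ be independent standard normal variables. Then $Z=\sum_\xi\sqrt{\nu(\xi)}\,\zeta_\xi\varphi_\xi$ is a continuous stationary Gaussian field, said to have spectrum $\nu$. For $A\in\{P,Q\}$,

$$\mathbb E\|Z\|_A^2=\sum_\xi\nu(\xi)w_A(\xi)^2,\qquad\operatorname{Var}\mu(Z)=\sum_\xi\nu(\xi)|\mu_\xi|^2 .$$

The Gaussian fourth-moment formula gives

$$\mathbb E|(Z^2)_\xi|^2=2(\nu*\nu)(\xi)+\mathbf 1\{\xi=0\}\Big(\sum_\eta\nu(\eta)\Big)^2 .$$

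Since $w_A(\xi+\eta)\le Cw_A(\xi)w_A(\eta)$, it follows that

$$\mathbb E\|Z^2\|_A^2\le C\big(\mathbb E\|Z\|_A^2\big)^2.\tag{B.2}$$

Let $\epsilon\le\delta\le1$ and $S=S_k(\delta)$. Put $p_\xi=w_{P_k}(\xi)^{-2}/S$ on $\Xi(\delta)$, and $p_\xi=0$ elsewhere. Let $g$ have spectrum $\delta^2p$, and let $G$ have spectrum $J^{-1}\sum_{\xi\in\Xi(\delta)}p_\xi\nu^\xi$. Then $\mathbb E\|g\|_Q^2\le1$. By (4.2), $\mathbb E\|G\|_P^2\le C$, and every $\mu$ on at most $k$ points satisfies

$$\sum_\xi p_\xi^2|\mu_\xi|^2\le\frac JS\operatorname{Var}\mu(G).\tag{B.3}$$

Draw $g$ once; it is the unknown parameter. Each stream consists of an independent copy of $G$ and an independent uniform sign $\varsigma$. For a constant $0<\tau\le1$, define

$$\mathcal Y=\tau\varsigma(1+g+G).$$

This model has variance function $V=\tau^2\big((1+g)^2+v_G\big)$, where $v_G=\operatorname{Var}G(\theta)\le C$ is a known constant.

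**Step 2: membership in the class.** Condition on the signs of two streams, but not on $g$. The difference of their outputs, divided by $\tau$, is a bounded constant plus a centered stationary Gaussian field. Since $P\subseteq Q$, that field has a bounded expected squared $P$-norm. By (B.2), the prior expectations of $\mathbb E(\|X\|_P^2\mid g)$ and $\|V\|_Q^2$ are both at most $C\tau^4$.

These bounds do not depend on $\delta$ or $\epsilon$. By Markov's inequality, we can fix $\tau$ so that Assumptions 3.1 and 3.2 hold with prior probability at least $49/50$. Now set $\delta=16\epsilon/\tau^2$, and take $\epsilon$ small enough that $\delta<1/26$.

**Step 3: the posterior.** Consider a procedure with reuse $k$ whose expected cost is at most $T$ and whose MISE is at most $\epsilon^2$ throughout the class. Abort it, returning zero, if it requests more than $50T$ runs. Reveal its seed and all the signs. Each observation is then a value of $g+G_n$, where $G_n$ is the noise field of stream $n$.

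Write $g=\sum_{\xi\in\Xi(\delta)}u_\xi\varphi_\xi$. The vector $u$ has prior covariance $\Gamma=\delta^2\operatorname{diag}(p_\xi)$. For each stream used, let $A_n$ be the set of distinct inputs at which it was run. Let $E_n=(\varphi_\xi(\theta))_{\theta\in A_n,\xi}$, and let $K_n$ be the covariance matrix of $G$ on $A_n$. This matrix is invertible because the spectrum of $G$ is strictly positive.

The design and stopping decisions are functions of earlier observations, so they contribute no factor depending on $u$ to the likelihood. The posterior of $u$ is therefore Gaussian with covariance

$$(\Gamma^{-1}+I)^{-1},\qquad I=\sum_nE_n^\top K_n^{-1}E_n .$$

Since $p$ is even and $|A_n|\le k$, (B.3) states that $E_n\Gamma^2E_n^\top\preceq(J\delta^4/S)K_n$. Using $(\Gamma^{-1}+I)^{-1}\succeq\Gamma-\Gamma I\Gamma$, we obtain

$$\operatorname{tr}(\Gamma^{-1}+I)^{-1}\ge\delta^2-\frac{J\delta^4}{S}\sum_n|A_n|\ge\delta^2-\frac{50TJ\delta^4}{S}.$$

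Suppose that $T\le S/(100J\delta^2)$. Then every estimator $\widehat g$ has posterior mean squared error at least $\delta^2/2$. Any Gaussian element $Z$ of $L^2$, centered or not, satisfies $\mathbb E\|Z\|_2^4\le3(\mathbb E\|Z\|_2^2)^2$. Applying the Paley–Zygmund inequality to the posterior gives

$$\mathbb P\big(\|\widehat g-g\|_2\ge\delta/2\big)\ge1/12.\tag{B.4}$$

**Step 4: the contradiction.** Take $\widehat g=(\tau^{-2}\widehat V-1-v_G)/2$. Then

$$\widehat g-g=\frac{\widehat V-V}{2\tau^2}+\frac{g^2}2 .$$

Note that $\mathbb E\|g^2\|_2^2=3\delta^4$. By Step 2 and Markov's inequality, each of the following events has probability at most $1/50$:

- The model is outside the class.
- The model is in the class and the procedure is aborted.
- The model is in the class and the original procedure has $\|\widehat V-V\|_2>8\epsilon$.
- $\|g^2\|_2>13\delta^2$.

Outside these events, $\|\widehat g-g\|_2\le\delta/4+13\delta^2/2<\delta/2$. Since $4/50<1/12$, this contradicts (B.4). Hence

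$$T>\frac{S_k(\delta)}{100J\delta^2}\ge\frac cJ\,\epsilon^{-2}S_k(\epsilon),$$

where the last step uses Lemma 3.3 and the fact that $\delta/\epsilon$ is constant.

For the mean function, use $\mathcal Y=\tau(g+G)$, $\widehat g=\widehat V/\tau$, and $\delta=32\epsilon/\tau$. Membership in the class then follows directly from the norm bounds in Step 1. Step 3 is unchanged, and Step 4 has no quadratic term. ∎
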